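\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref,parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title[The learning rate threshold of SGEM]{SGEM without noise: the sharp learning rate threshold and a critical energy ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the learning rate $\eta$ of SGEM, the energy-adaptive momentum method of Liu and Tian [arXiv:2208.02208], can be before its energy variable collapses. Gradients are exact and $L$-Lipschitz. The answer depends on the momentum $\beta$ and on the ratio $\kappa$ of the initial to the minimal value of $\sqrt{f+c}$. There is an explicit critical ratio $\kappa_c=1.923\ldots$. Below it, the dimension-free threshold for $\eta L$ is of order one, uniformly in $\beta$. Above it, the threshold is of order $(1-\beta)/\kappa$. For $\beta\ge 3/4$ and large $\kappa$ the threshold is asymptotic to $(1-\beta)/(\beta\kappa)$, and a one-dimensional quadratic is an asymptotically worst objective. The earlier sufficient condition for SGEM deteriorates with the dimension and covers no $\beta\ge1/2$.
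\end{abstract}

\maketitle

\section{Introduction}

In this paper, we find the range of learning rates in which SGEM \cite{SGEM}, run with exact gradients, reliably approaches stationarity for
\begin{equation}\label{opt}
\min_{\theta\in\R^n}f(\theta).
\end{equation}
The objective may be nonconvex. Throughout, $\nabla f$ is $L$-Lipschitz and the shift $c$ satisfies $\inf f+c>0$. Given a starting point $\theta_1$, we write
\[
F=\sqrt{f+c},\qquad F^*=\inf F,\qquad \kappa=F(\theta_1)/F^*,
\]
and call $\kappa$ the \emph{energy ratio} of the problem.

SGEM and its predecessor AEGD \cite{AEGD} scale the step in coordinate $i$ by an energy variable $r_{t,i}$, which starts at $F(\theta_1)$ and never increases. This makes them energy stable for every learning rate $\eta$. It also means that the energy can run out before the iterates reach a stationary point, and the convergence and regret bounds of \cite{SGEM} contain negative powers of $r_{T,i}$. Liu and Tian therefore give a condition for the energy to stay positive in the absence of noise \cite[Theorem 2]{SGEM}. That condition requires at least
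\begin{equation}\label{old}
\eta L<\frac{4}{n\kappa^2}\qquad\text{and}\qquad \frac{\beta}{1-\beta}<\frac1{n\kappa},
\end{equation}
where $\beta$ is the momentum parameter. Their default $\beta=0.9$ is thus excluded on every problem. They report that much larger learning rates work in practice, and they conjecture that there is a threshold for $\eta$.

Two questions follow: (i) what is the true threshold? (ii) must momentum lower it? Our answers are as follows.
\begin{itemize}
\item We prove a lower bound on the energy that is free of the dimension and valid for every $\beta\in[0,1)$ (Theorem \ref{thm1}).
\item We show that its leading constant cannot be improved for $\beta\ge3/4$: SGEM stops short of the minimizer of $L\theta^2/2$ just beyond the range that the bound covers (Theorem \ref{thm2}).
\item We find a phase transition at the energy ratio $\kappa_c=1.923\ldots$ (Theorem \ref{thm3}).
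\begin{itemize}
\item If $\kappa<\kappa_c$, one learning rate is safe for all $\beta$ and all dimensions.
\item If $\kappa>\kappa_c$, there is a single objective on which every small learning rate fails once $1-\beta$ is small compared with $\eta$.
\end{itemize}
\end{itemize}
Together these results give the order of the threshold for all $\beta$ and all $\kappa>1$ other than $\kappa_c$ (Theorem \ref{thm4}).

{\bf Related works.}
For AEGD with one global energy variable and no momentum, the best sufficient condition we know is $\eta L<4/\kappa^2$; see \cite[Remark 2.3]{AEPG} and \cite[Remark 3.4]{FL}. Our results show that the correct order is $1/\kappa$. Feng and Liu \cite{FL} also obtain convergence for any $\eta$ by enlarging $c$ while holding the initial energy fixed, which is not the initialization studied here. The condition in \cite[Theorem 4.7]{AEGDM} for the variant AEGDM again needs momentum of order at most $1/n$.

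The closest positive result is \cite[Theorem 3.1]{AGEM}. It concerns AGEM, which averages $\nabla F$ in place of $\nabla f$ and has a global energy and no bias correction. Its step size restriction does not involve $\beta$, and its authors expect their results to extend to SGEM. We show that convergence for small $\eta$ does extend, while independence of $\beta$ holds below $\kappa_c$ and fails above it. Our Lyapunov function is adapted from theirs, and the use of a limiting differential equation for these methods also comes from \cite{AGEM}.

For the related scalar auxiliary variable schemes, it was noticed in \cite{BPA} that limit points solve a modified steady state equation. Building a hard objective by interpolating values and slopes along a prescribed run is a standard device; see \cite{CGT,DS}. We know of no earlier matching upper and lower bounds on the admissible learning rate of AEGD or SGEM without noise.

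Section \ref{review} recalls the method, and Section \ref{balance} derives its energy balance. Section \ref{results} states the results, and Section \ref{example} evaluates one of them at the default parameters. The longer proofs are in the appendices.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $u_{t,i}$ for coordinate $i$ of a vector $u_t$, $F_t=F(\theta_t)$ and $g_t=\nabla f(\theta_t)$. We also put
\[
b=\frac{\beta}{1-\beta},\qquad b_t=\sum_{j=1}^{t-1}\beta^j\le b,\qquad \ell=\max\{3,b\}.
\]
Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Review of SGEM}\label{review}

Let $p_t$ be the bias-corrected momentum, which is $m_t/(1-\beta^t)$ in \cite{SGEM}. With exact gradients, SGEM starts from $r_{1,i}=F_1$ and iterates
\begin{subequations}\label{sgem}
\begin{align}
p_t&=\sum_{s=1}^t w_{t,s}g_s, & w_{t,s}&=\frac{\beta^{t-s}}{1+b_t},\\
r_{t+1,i}&=\frac{r_{t,i}}{1+\eta p_{t,i}^2/(2F_t^2)}, &
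\theta_{t+1,i}&=\theta_{t,i}-\frac{\eta r_{t+1,i}p_{t,i}}{F_t}.
\end{align}
\end{subequations}
The case $\beta=0$ is AEGD. We say that a run \emph{succeeds} if $\inf_{t,i}r_{t,i}>0$ and $\sum_t\|g_t\|^2<\infty$. It \emph{stalls} if $\theta_t$ converges to a point where $\nabla f\neq0$. In a stalled run $p_t$ has a nonzero limit, so some $r_{t,i}$ decays geometrically.

For $\kappa>1$, let $\eta^*(\beta,\kappa)$ be the largest number such that SGEM succeeds whenever $\eta L<\eta^*(\beta,\kappa)$, on every problem, in any dimension, with energy ratio at most $\kappa$. Since $L$ need not be the least Lipschitz constant, a failure at one value of $\eta L$ is also a failure at every larger value.

Replacing $f(\theta)+c$ by $(f(F^*\theta/\sqrt L)+c)/(F^*)^2$ and $\eta$ by $\eta L$ only rescales $\theta_t$ and $r_t$. We may therefore assume in proofs that the problem is \emph{normalized}: $L=F^*=1$ and $F_1=\kappa$. The standard inequality $\|\nabla f\|^2\le2L(f-\inf f)$ then gives
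\begin{equation}\label{lip}
\|\nabla f\|\le\sqrt2\,F,\qquad \|\nabla F\|\le1/\sqrt2 .
\end{equation}

Write $d_t=\theta_t-\theta_{t+1}$ for the step, $\rho_{t,i}=r_{t,i}-r_{t+1,i}$ for the energy spent, and $\rho_t=\sum_i\rho_{t,i}$. By \eqref{sgem}, with $p_0=0$,
\begin{gather}
\rho_{t,i}=\frac{\eta r_{t+1,i}p_{t,i}^2}{2F_t^2}=\frac{p_{t,i}d_{t,i}}{2F_t},\qquad d_{t,i}^2=2\eta r_{t+1,i}\rho_{t,i},\label{rho}\\
g_t=(1+b_t)p_t-b_tp_{t-1}.\label{gp}
\end{gather}
For any sequence $(u_s)$, summation by parts gives
\begin{equation}\label{lag}
\sum_{s\le t}w_{t,s}u_s-u_t=\sum_{s<t}W_{t,s}(u_s-u_{s+1}),\qquad W_{t,s}=\frac{\beta^{t-s}-\beta^t}{1-\beta^t},
\end{equation}
and $0\le\beta^{t-s}-\beta^t\le W_{t,s}\le\beta^{t-s}$.

\section{Energy balance with momentum}\label{balance}

For AGEM, the sum of $F$ and a kinetic term is a Lyapunov function \cite{AGEM}. SGEM divides by $F_t$ after averaging, and this makes the appropriate potential cubic. Define
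\[
k_{t,i}=\frac{\eta b_t}{2}p_{t-1,i}^2,\qquad K_t=\sum_i r_{t,i}k_{t,i},\qquad H_t=\frac23F_t^3+K_t .
\]
Then $K_1=0$. By \eqref{rho}, each coordinate spends energy in proportion to its share of the kinetic term:
\begin{equation}\label{share}
r_{t+1,i}k_{t+1,i}=b_{t+1}F_t^2\rho_{t,i}.
\end{equation}

\begin{lemma}\label{lemH}
For a normalized problem and all $\eta>0$, $\beta\in[0,1)$,
\begin{equation}\label{H}
H_t-H_{t+1}\ge\sum_i\Big[(2-\beta^t)F_t^2+k_{t,i}-\tfrac23\eta(2F_t+F_{t+1})r_{t+1,i}\Big]\rho_{t,i}.
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{gp}, the bound $2p_{t,i}p_{t-1,i}\le p_{t,i}^2+p_{t-1,i}^2$, and $b_{t+1}=b_t+\beta^t$ to get
\begin{equation}\label{kin}
\eta g_{t,i}p_{t,i}\ge\eta(1-\beta^t/2)p_{t,i}^2+k_{t+1,i}-k_{t,i}.
\end{equation}
Multiplying by $r_{t+1,i}$ and summing over $i$ yields
\[
F_t\,g_t^\top d_t\ge K_{t+1}-K_t+\sum_i\big[(2-\beta^t)F_t^2+k_{t,i}\big]\rho_{t,i}.
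\]
Smoothness gives $F_t^2-F_{t+1}^2\ge g_t^\top d_t-\frac12\|d_t\|^2$, and \eqref{lip} gives $(F_t-F_{t+1})^2\le\frac12\|d_t\|^2$. Hence
\begin{align*}
\tfrac23(F_t^3-F_{t+1}^3)&=F_t(F_t^2-F_{t+1}^2)-\tfrac13(F_t-F_{t+1})^2(F_t+2F_{t+1})\\
&\ge F_t\,g_t^\top d_t-\tfrac13(2F_t+F_{t+1})\|d_t\|^2 .
\end{align*}
Combine the last two displays and use \eqref{rho}.
\end{proof}

The factor $2-\beta^t$ records the cost of bias correction. While $\beta^t$ is near one, a unit of energy may buy only half of the usual decrease in $H$.

\section{Theoretical results}\label{results}

\subsection{Lower bound of the energy}

\begin{theorem}[Dimension-free energy bound]\label{thm1}
There is an absolute constant $C_0$ with the following property. Let $\beta\in[0,1)$, and suppose that
\[
\underline r:=F^*-\eta L\ell\,\big(F_1+C_0F^*\log(1+\kappa)\big)>0 .
\]
Then $r_{t,i}\ge\underline r$ for all $t$ and $i$, and
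\[
\sum_{t=1}^\infty\|\nabla f(\theta_t)\|^2\le\frac{144F_1^3}{\eta\,\underline r}.
\]
\end{theorem}

\begin{remark}
(i) No upper bound on gradients or function values is assumed.\\
(ii) The proof also covers the version with one global energy variable: treat all coordinates as one and replace $p_{t,i}^2$ by $\|p_t\|^2$.
\end{remark}

The proof, in Appendix \ref{appA}, compares $r_{t,i}$ with $(\frac32H_t)^{1/3}$. The two start out equal. To leading order, the energy falls behind by at most $\frac12\eta L\ell F_1$ through bias correction, and by at most the same amount through momentum and discretization. The other coordinates only help, which removes the dimension.

\subsection{Sharpness of the bound}

\begin{theorem}[Stalling in one dimension]\label{thm2}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $f(\theta)=L\theta^2/2$, $c>0$, $\theta_1>0$, $\beta\ge1/2$ and $\epsilon=\eta Lb\le1/6$. Then $\theta_t$ decreases to a limit $\theta_\infty\ge0$, and $X=F_1/F(\theta_\infty)$ satisfies
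\begin{equation}\label{X}
(1-6\epsilon)X-\log X\le1+1/\epsilon .
\end{equation}
In particular, SGEM stalls if \eqref{X} fails for $X=\kappa$.
\item If $\kappa>1$ and $\eta L>10/\kappa$, there is a one-dimensional problem with energy ratio at most $\kappa$ on which SGEM stalls for every $\beta\in[0,1)$.
\end{enumerate}
\end{theorem}

In (i), the momentum always exceeds the current gradient, so energy is spent faster than $F$ decreases. In (ii), the slope is the same at all iterates and dips between them, so the method is charged for more progress than it makes. Appendix \ref{appB} has the details.

\subsection{The critical energy ratio}

Let $\bar G=1.6291\ldots$ be the positive root of $3G^4=4(G^2+G+1)$, and put
\[
\bar r=2(\bar G-1)=1.258\ldots,\qquad \bar a=\sqrt{\bar r}\,(2-\bar G^2/2)=0.7548\ldots.
\]
We define $\kappa_c=1.923\ldots$ as the root in $(\bar r,2)$ of
\begin{equation}\label{kc}
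\tfrac23(\kappa^3-1)=(2\sqrt\kappa-\bar a)^2 .
\end{equation}
Lemma \ref{lemE} shows that this root exists and is unique.

\begin{theorem}[Phase transition]\label{thm3}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $c_0>0$ such that, if $\kappa<\kappa_c$ and $\eta L\le c_0(\kappa_c-\kappa)$, then SGEM succeeds for every $\beta\in[0,1)$ and every $n$, with $r_{t,i}\ge c_0(\kappa_c-\kappa)F^*$.
\item For every $\kappa>\kappa_c$ there are $\nu>0$ and a problem with energy ratio at most $\kappa$ on which SGEM stalls whenever $\eta\le\nu$ and $1-\beta\le\nu\eta$. If $\kappa>2$, the problem can be taken one-dimensional.
\end{enumerate}
\end{theorem}

\begin{remark}
If $f\ge0$, any positive shift $c\ge f(\theta_1)/2$ gives $\kappa\le\sqrt3<\kappa_c$. One function value therefore suffices to place SGEM in the regime of part (i).
\end{remark}

Both parts come from one control problem, solved in Appendix \ref{appC}. An adversary wants to exhaust the energy of one coordinate while lowering $H$ as little as possible. It chooses how much of $H$ is kinetic and how much of the kinetic part lies in that coordinate. It can succeed only if $H_1$ is large enough, and \eqref{kc} marks the boundary. For (i) we show that no run does better than the optimal control. For (ii) we build an objective that realizes a nearly optimal one.

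\subsection{The threshold}

\begin{theorem}\label{thm4}
The following bounds hold for all $\beta\in[0,1)$ unless stated otherwise.
\begin{enumerate}[label=(\roman*)]
\item If $1<\kappa<\kappa_c$, then $c_0(\kappa_c-\kappa)\le\eta^*(\beta,\kappa)\le10$.
\item If $\kappa\ge\kappa_0>\kappa_c$, then, with $c_1>0$ absolute,
\[
c_1\frac{1-\beta}{\kappa}\le\eta^*(\beta,\kappa)\le C(\kappa_0)\frac{1-\beta}{\kappa}.
\]
\item As $\kappa\to\infty$, uniformly in $\beta\in[3/4,1)$,
\[
\eta^*(\beta,\kappa)=\frac{1-\beta}{\beta\kappa}\Big(1+O\Big(\frac{\log\kappa}{\kappa}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{thm3}(i) and \ref{thm2}(ii). Theorem \ref{thm1} gives
\[
\eta^*\ge\frac1{\ell(\kappa+C_0\log(1+\kappa))}.
\]
Since $\ell\le3/(1-\beta)$, and $\ell=b$ for $\beta\ge3/4$, this proves the lower bounds in (ii) and (iii).

Let $\kappa\ge\kappa_1$, a large absolute constant, and put $\epsilon=1/(\kappa-\log\kappa-14)$. Then $\epsilon\le1/6$ and $\epsilon\kappa\le2$, so \eqref{X} fails for $X=\kappa$. Thus $\eta^*\le\epsilon/b$ for $\beta\ge1/2$, which completes (iii). For $\beta<1/2$ we have $\eta^*\le10/\kappa\le20(1-\beta)/\kappa$. This proves (ii) for $\kappa\ge\kappa_1$.

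For $\kappa_0\le\kappa<\kappa_1$, take the problem of Theorem \ref{thm3}(ii) for $\kappa_0$, with Lipschitz constant $L_0$. If $1-\beta\le\nu^2$, it stalls at $\eta=(1-\beta)/\nu$, so $\eta^*\le L_0(1-\beta)/\nu$. Otherwise $\eta^*\le10\le10(1-\beta)/\nu^2$.
\end{proof}

\section{A numerical example}\label{example}

Take the defaults $\eta=0.2$, $\beta=0.9$, $c=1$ of \cite{SGEM}, and minimize $f(\theta)=\theta^2/100$ from $\theta_1=1000$. Here $\eta L=0.004$, which is $500$ times smaller than the stability limit of gradient descent. Theorem \ref{thm2}(i) applies with $\epsilon=0.036$ and gives $0.784X-\log X\le28.78$, so $X<42$. Since $F_1>100$,
\[
\theta_t>21\qquad\text{for all }t .
\]
This is a consequence of the theorem and does not rely on simulation.

\section{Conclusion}

The restrictions \eqref{old} can be relaxed to $\eta L\lesssim(1-\beta)/\kappa$, with no dependence on the dimension and no upper limit on $\beta<1$. Above the critical ratio this is best possible up to a constant. For $\beta\ge3/4$ and large $\kappa$, a quadratic already attains the worst case to leading order. Below the critical ratio, momentum does not change the order of the threshold.

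Several cases remain open. We have not found the leading constant for $\beta<3/4$, or the order of the threshold at $\kappa=\kappa_c$. In a fixed dimension, Theorem \ref{thm3} places the transition in $[\kappa_c,2]$ but does not locate it. Finally, our counterexamples are valid in any noise model that includes exact gradients, but our positive results assume that there is no noise.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{appA}

The problem is normalized. We start with a priori bounds.

\begin{lemma}\label{lempre}
Let $h=\eta\kappa$, and suppose that $\ell h\le1$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\|p_t\|\le\sqrt2(F_t+3)$, $\|d_t\|\le4\sqrt2h$, $|F_{t+1}-F_t|\le4h$, and $\rho_t=O(1)$;
\item $\|p_t-p_{t-1}\|\le8$ for $t\ge2$;
\item every bracket in \eqref{H} is at least $F_t^2/27$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $h\le1/3$, $bh\le1$ and $\|d_t\|\le h\|p_t\|/F_t$.

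(i) Put $\hat F_t=\max\{F_t,2\}$. We show by induction that $\|p_t\|\le\sqrt2(\hat F_t+2)$. Suppose that this holds for all $s<t$. If $F_s\le2$, then $\hat F_s-\hat F_{s+1}\le0$. Otherwise, by \eqref{lip},
\[
\hat F_s-\hat F_{s+1}\le\|d_s\|/\sqrt2\le h(F_s+2)/F_s\le2h .
\]
Now \eqref{lip} and \eqref{lag} give
\[
\|p_t\|\le\sqrt2\sum_{s\le t}w_{t,s}\hat F_s\le\sqrt2(\hat F_t+2hb)\le\sqrt2(\hat F_t+2).
\]
The stated bounds follow from $F_t\ge1$, \eqref{lip} and \eqref{rho}.

(ii) By \eqref{gp} and \eqref{lag},
\[
\|p_t-p_{t-1}\|\le\|g_t-g_{t-1}\|+\|g_{t-1}-p_{t-1}\|\le4\sqrt2h(1+b)\le8 .
\]

(iii) We have $2-\beta^t\ge1$ and $\frac23h(2F_t+F_{t+1})\le\frac29(3F_t+\frac43)\le\frac{26}{27}F_t^2$.
\end{proof}

Put $\epsilon=\eta\ell$ and $\Lambda=\epsilon(\kappa+C_0\log(1+\kappa))=1-\underline r<1$. Then Lemma \ref{lempre} applies, and $\epsilon\le1/(C_0\log2)$. None of the implied constants below depends on $C_0$.

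Let $G_t=(\frac32H_t)^{1/3}=(F_t^3+\frac32K_t)^{1/3}$. By Lemma \ref{lempre}, $G_{t+1}\le G_t\le\kappa$ and $K_t\le\frac12hb\|p_{t-1}\|^2=O(F_t^2)$. By concavity,
\begin{equation}\label{GF}
F_t\le G_t\le F_t+O(1),\qquad G_t^2\le F_t^2+K_t/F_t .
\end{equation}
In particular $\eta\le1/\kappa\le1/F_t$.

Fix $i$, and abbreviate
\[
r_t=r_{t,i},\quad k_t=k_{t,i},\quad x_t=\rho_{t,i},\quad z_t=\rho_t-x_t,\quad S_t=G_t-r_t,
\]
with $z_0=0$. We claim that $S_t\le\Lambda$ for all $t$, which implies $r_t\ge\underline r$. Suppose that $T$ is the first time the claim fails. Since $S_1=0$, there is a last time $\tau<T$ with $S_\tau\le0$.

{\bf Step 1: sizes.} Let $\tau\le t<T$. Then $S_t<1$ and $S_{t+1}>0$, so $r_t>G_t-1$ and $r_{t+1}<G_t$. As $x_t=O(1)$, each of $r_t$, $r_{t+1}$ and $G_t$ equals $F_t+O(1)$. Put $\omega_t=p_{t,i}^2/(2F_t^2)$, so that $x_t=\eta r_{t+1}\omega_t$. Lemma \ref{lempre}(i) and (ii) give
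\begin{equation}\label{sizes}
\begin{gathered}
\omega_t\le1+O(1/F_t),\qquad \frac{x_t}{G_t}=\eta\omega_t+O(\eta/F_t),\\
\frac{k_t}{G_t^2}\le\epsilon\omega_t+O(\epsilon/F_t).
\end{gathered}
\end{equation}

{\bf Step 2: the decrease of $H$.} Let $Y_t=(H_t-H_{t+1})/(2G_t^2)\ge0$. In \eqref{H}, use \eqref{GF} and $F_t,F_{t+1},r_{t+1}\le G_t$ for coordinate $i$, and Lemma \ref{lempre}(iii) for the others. For an absolute $c_2>0$, this gives
\[
Y_t\ge x_t\Big[1-\frac{\beta^t}2-\frac{K_t}{F_tG_t^2}+\frac{k_t}{2G_t^2}-\eta\Big]+c_2z_t .
\]
By \eqref{share}, $K_t=r_tk_t+b_tF_{t-1}^2z_{t-1}$, where the last term is absent for $t=1$. Let $R_t=\epsilon x_t/F_t+\epsilon z_{t-1}$. Since $r_t/F_t=1+O(1/F_t)$ and $b_tx_t/F_t=O(\epsilon)$,
\[
\frac{x_tK_t}{F_tG_t^2}\le\frac{x_tk_t}{G_t^2}+O(R_t).
\]
Together with \eqref{sizes}, this yields
\begin{equation}\label{xY}
x_t-Y_t\le x_t\Big[\frac{\beta^t}2+\eta+\frac{\epsilon\omega_t}2\Big]+O(R_t)-c_2z_t .
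\end{equation}

{\bf Step 3: the increase of $S$.} We have $G_{t+1}=G_t(1-3Y_t/G_t)^{1/3}$, and $(1-3u)^{1/3}\le1-u-u^2$ on $[0,1/3]$. Using also $Y_t^2\ge2x_tY_t-x_t^2$, we get
\[
S_{t+1}-S_t\le x_t-Y_t-\frac{Y_t^2}{G_t}\le\Big(1+\frac{2x_t}{G_t}\Big)(x_t-Y_t)-\frac{x_t^2}{G_t}.
\]
Insert \eqref{xY} and \eqref{sizes}, and recall that $0\le x_t/G_t=O(\eta)=O(1/F_t)$:
\[
S_{t+1}-S_t\le(1+O(\eta))\frac{\beta^tx_t}{2}+x_t\Big[\eta+\Big(\frac\epsilon2-\eta\Big)\omega_t\Big]+O(R_t)-c_2z_t .
\]
Since $\epsilon/2\ge\eta$, the bracket is at most $\epsilon/2+O(\epsilon/F_t)$. Moreover $(1+O(\eta))x_t\le\eta(\kappa+O(1))$, because $r_{t+1}\le\kappa$, $r_{t+1}=O(F_t)$ and $\eta\kappa\le1$. Hence, for an absolute constant $C$,
\begin{equation}\label{dS}
S_{t+1}-S_t\le\frac{\eta\beta^t}2(\kappa+C)+\frac{\epsilon x_t}2+\frac{C\epsilon x_t}{1+r_t}+C\epsilon z_{t-1}-c_2z_t .
\end{equation}

{\bf Step 4: summation.} Sum \eqref{dS} over $\tau\le t<T$. We have
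\[
\sum_t\beta^t\le b,\qquad\sum_tx_t\le\kappa,\qquad\sum_t\frac{x_t}{1+r_t}\le\int_0^\kappa\frac{dr}{1+r}=\log(1+\kappa).
\]
If $C_0$ is large, then $C\epsilon\le c_2$, and the $z$ terms add up to at most $C\epsilon z_{\tau-1}=O(\epsilon)$. Thus $S_T\le\epsilon\kappa+O(\epsilon\log(1+\kappa))$, which is at most $\Lambda$ for large $C_0$. This contradiction proves the energy bound.

Finally, \eqref{rho} and Lemma \ref{lempre}(iii) give
\[
\frac{\eta\underline r}2\sum_t\|p_t\|^2\le\sum_tF_t^2\rho_t\le27H_1=18\kappa^3 .
\]
By \eqref{lag}, $\|g_t-p_t\|\le h\sum_{s<t}\beta^{t-s}\|p_s\|$. Since $hb\le1$, Young's convolution inequality gives $\sum_t\|g_t\|^2\le4\sum_t\|p_t\|^2\le144\kappa^3/(\eta\underline r)$. Undoing the normalization completes the proof. \qed

\section{Proof of Theorem \ref{thm2}}\label{appB}

\subsection*{Part (i)}
After normalization, $F^2=1+\theta^2/2$ and $g_t=\theta_t$. Put
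\[
u_t=p_t-\theta_t,\qquad S_t=F_t-r_t,\qquad D_t=F_t-F_{t+1}.
\]
We first show by induction that
\[
\theta_t>0,\qquad0\le u_t\le\theta_t,\qquad S_t\ge0 .
\]
This holds for $t=1$. If it holds at time $t$, then $0<d_t\le2\eta\theta_t$, so $\theta_{t+1}\ge(1-2\eta)\theta_t>0$. By \eqref{gp},
\[
0\le u_{t+1}=\frac{b_{t+1}}{1+b_{t+1}}(u_t+d_t)\le\beta(1+2\eta)\theta_t\le(1-2\eta)\theta_t\le\theta_{t+1}.
\]
Here we used $2\eta(1+\beta)/(1-\beta)=2\eta(1+2b)\le6\epsilon\le1$, valid since $b\ge1$. As $F$ is convex, $0<D_t\le\theta_td_t/(2F_t)$. By \eqref{rho},
\begin{equation}\label{Sq}
S_{t+1}-S_t=\frac{p_td_t}{2F_t}-D_t\ge\frac{u_t}{\theta_t}D_t\ge0 .
\end{equation}
This closes the induction. It follows that $\theta_t$ decreases to some $\theta_\infty\ge0$, and that $S_t$ is nondecreasing with $S_t\le F_\infty:=F(\theta_\infty)$. Also $D_t\le\eta\theta_t^2/F_t\le2\eta\kappa$.

The ratio $\theta/F(\theta)$ increases with $\theta$, so $d_s\ge\eta r_t\theta_t/F_t$ for $s<t$. Then \eqref{lag} gives
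\[
\frac{u_t}{\theta_t}\ge\frac{\eta r_t}{F_t}\sum_{s<t}(\beta^{t-s}-\beta^t)=\frac{\eta r_t}{F_t}(b-e_t),\qquad e_t=b\beta^{t-1}+(t-1)\beta^t .
\]
Here $\sum_te_t=b(1+b)+b^2\le3b^2$, and $1-F_\infty/F_t\le r_t/F_t\le1$. So \eqref{Sq} implies
\[
S_{t+1}-S_t\ge\epsilon D_t-\epsilon F_\infty\frac{D_t}{F_t}-2\eta^2\kappa e_t .
\]
Sum over $t$, using $\sum_tD_t/F_t\le\log X$, to obtain
\[
F_\infty\ge\epsilon(\kappa-F_\infty)-\epsilon F_\infty\log X-6\epsilon^2\kappa .
\]
Dividing by $\epsilon F_\infty$ gives \eqref{X}. If $\theta_\infty=0$ then $X=\kappa$, which proves the last assertion.

\subsection*{Part (ii)}
Take $L=1$. Choose $a\in(1,\kappa]$ with $10a/\kappa<\eta$, and let
\[
P(r)=r+a(1-r^2/\kappa^2).
\]
Then $P(\kappa)=\kappa$, and $a\le P\le\frac54\kappa$ on $[0,\kappa]$. Fix a small $\gamma>0$; implied constants may now depend on $\eta$, $\kappa$ and $a$. Starting from $\theta_1=0$ and $r_1=\kappa$, define $r_t$ and $\theta_t$ by (\ref{sgem}b) with
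\[
p_t=\gamma,\qquad F_t=P(r_t).
\]
Then $r_t$ decays geometrically, $d_t=O(\gamma)$, and $\theta_t$ decreases to a finite limit $\theta_\infty$. We construct an objective that produces this run.

Let $D_t=F_t-F_{t+1}=\rho_t\big(1-a(r_t+r_{t+1})/\kappa^2\big)$, so that $|D_t|\le\rho_t$. By \eqref{rho},
\[
J_t:=F_t^2-F_{t+1}^2-\gamma d_t=2F_t(D_t-\rho_t)-D_t^2 .
\]
Since $\rho_t=O(\gamma^2)r_{t+1}$, for small $\gamma$ we have
\[
|J_t|\le\Big(\frac{5a}\kappa+O(\gamma^2)\Big)r_{t+1}\rho_t\le\frac\eta2r_{t+1}\rho_t=\frac{d_t^2}4 .
\]
On $[\theta_{t+1},\theta_t]$ set
\[
f'(\theta)=\gamma+\frac{4J_t}{d_t^2}\min\{\theta-\theta_{t+1},\,\theta_t-\theta\}.
\]
Set $f'=\gamma$ for $\theta\ge0$ and $f'(\theta)=\max\{0,\gamma+\theta-\theta_\infty\}$ for $\theta\le\theta_\infty$, and let $f(0)+c=\kappa^2$.

Then $f'$ is $1$-Lipschitz, $f'(\theta_t)=\gamma$, and $f(\theta_t)+c=F_t^2$. Moreover $f+c\ge a^2-O(\gamma^2)\ge1$ everywhere, so the energy ratio is at most $\kappa$. All gradients at the iterates equal $\gamma$, so SGEM follows the prescribed run for every $\beta$. It stalls because $f'(\theta_\infty)=\gamma$. \qed

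\section{Proof of Theorem \ref{thm3}}\label{appC}

For $E\ge0$, $r>0$ and controls $\alpha\in(0,1]$, $\sigma\in[0,1]$, define
\[
\Psi(E,r;\alpha,\sigma)=\frac1\alpha\Big(1+\frac32(1-\sigma)E\Big)^{2/3}+\frac{\alpha\sigma E}{r}.
\]
Below, $E$ stands for $H-\frac23$, $\sigma$ for the kinetic fraction of $E$, and $\alpha$ for one coordinate's share of the kinetic term. Since $\Psi$ is concave in $\sigma$, its minimum over the controls is attained at $\sigma=0$ or $\sigma=1$. The minimum equals
\[
\psi(E,r)=\min\Big\{\big(1+\tfrac32E\big)^{2/3},\ j(E/r)\Big\},\qquad
j(u)=\begin{cases}1+u,&u\le1,\\2\sqrt u,&u\ge1.\end{cases}
\]
The function $\psi$ is nondecreasing in $E$. For $E\le5$ and $r\le1/4$, the first entry is the minimum, since $j(E/r)\ge j(4E)\ge1+E\ge(1+\frac32E)^{2/3}$. Hence $\psi$ extends to a Lipschitz function on $[0,5]\times[0,2]$.

\begin{lemma}\label{lemE}
The solution of $\cE'=\psi(\cE,r)$, $\cE(0)=0$, on $[0,2]$ is
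\[
\cE(r)=\begin{cases}\frac23\big((1+r/2)^3-1\big),&r\le\bar r,\\(2\sqrt r-\bar a)^2,&r\ge\bar r.\end{cases}
\]
Along it, the minimum is attained at $(\alpha,\sigma)=(1,0)$ for $r<\bar r$ and at $(\alpha,\sigma)=(\sqrt{r/\cE(r)},1)$ for $r\ge\bar r$; in both cases $\alpha\ge1/2$. Equation \eqref{kc} has a unique root $\kappa_c$ in $(\bar r,2)$. The difference $\cE(\kappa)-\frac23(\kappa^3-1)$ is at least $\kappa_c-\kappa$ on $[1,\kappa_c]$ and is negative on $(\kappa_c,2]$.
\end{lemma}

\begin{proof}
Let $\cE$ be the displayed function and $\cG=(1+\frac32\cE)^{1/3}$. For $0<r\le\bar r$ we have $\cG=1+r/2$, $\cE'=\cG^2$ and $\cE/r=(\cG^2+\cG+1)/3\ge1$. The definition of $\bar G$ then gives $\cG^2\le2\sqrt{\cE/r}$, with equality at $\bar r$. This equality and the choice of $\bar a$ make $\cE$ continuous at $\bar r$.

For $\bar r\le r\le2$ we have $\cE<14/3$, so $\cG<2$, and
\[
\cE'=2\sqrt{\cE/r}=4-2\bar a/\sqrt r\ge\bar G^2>2 .
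\]
The derivative of this expression is $\bar ar^{-3/2}<1$, while $(\cG^2)'=\cE'/\cG>1$. So the second entry of $\psi$ remains the minimum. This proves the claims about $\cE$ and the controls.

Next, $\cG'=\cE'/(2\cG^2)\le1/2$, $\cG(\bar r)>\bar r$ and $\cG(2)<2$. Hence $\cG$ has a unique fixed point, which lies in $(\bar r,2)$ and is $\kappa_c$. For $\kappa>\kappa_c$ we get $\cG(\kappa)<\kappa$. For $1\le\kappa\le\kappa_c$ we get $\frac23(\cG(\kappa)^3-\kappa^3)\ge2(\cG(\kappa)-\kappa)\ge\kappa_c-\kappa$.
\end{proof}

\subsection*{Part (i)}
The problem is normalized, $\kappa<2$, and we may assume that $\eta$ is below a small absolute constant. Suppose that $H_s\le H_1$ for $s\le t$. Then $F_s\le2$, so $g_t,p_t=O(1)$ and $d_t,\rho_t,F_{t+1}-F_t=O(\eta)$. All brackets in \eqref{H} are positive, so $H_{t+1}\le H_t$. By induction these bounds hold for all $t$, and $E_t:=H_t-\frac23\in[0,14/3]$.

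Fix $i$, and write $r_t=r_{t,i}$ and $x_t=\rho_{t,i}$. By \eqref{kin}, $k_{t,i}\ge k_{t+1,i}-O(\eta)$. Therefore \eqref{H} gives
\[
E_t-E_{t+1}\ge(1-O(\eta))\big(F_{t+1}^2\rho_t+k_{t+1,i}x_t\big).
\]
If $x_t>0$, put $\alpha=x_t/\rho_t$ and write $K_{t+1}=\sigma E_{t+1}$. We may take $\sigma\in[0,1]$ because $F_{t+1}\ge1$. By \eqref{share}, $r_{t+1}k_{t+1,i}=\alpha K_{t+1}$, so the last factor equals $x_t\Psi(E_{t+1},r_{t+1};\alpha,\sigma)$. Thus, whether or not $x_t>0$,
\[
E_t-E_{t+1}\ge x_t\big(\psi(E_{t+1},r_{t+1})-O(\eta)\big).
\]
Since $\psi$ is Lipschitz and $x_t=O(\eta)$, we also have
\[
\cE(r_t)-\cE(r_{t+1})=x_t\big(\psi(\cE(r_{t+1}),r_{t+1})+O(\eta)\big).
\]
Let $\delta_t=\eta+\max\{0,\cE(r_t)-E_t\}$. As $\psi$ is Lipschitz and nondecreasing in $E$, subtraction gives $\delta_t\le(1+Cx_t)\delta_{t+1}$ with $C$ absolute. Now $\sum_tx_t\le2$ and $\cE(r)\le4r$. By Lemma \ref{lemE}, for every $T$,
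\[
\kappa_c-\kappa\le\delta_1\le e^{2C}\delta_T\le e^{2C}(\eta+4r_T).
\]
This proves the energy bound for small $c_0$. Since $\sum_t\rho_t\le n\kappa$ and $F_t\le2$, \eqref{rho} then gives $\sum_t\|p_t\|^2<\infty$, and \eqref{gp} gives $\sum_t\|g_t\|^2<\infty$.

\subsection*{Part (ii)}
For the first assertion we may assume that $\kappa_c<\kappa\le2$. We construct a function $\Phi\ge1$ on $\R^2$, with bounded Lipschitz gradient and $\Phi(0)=\kappa^2$, together with a solution of
\begin{equation}\label{ode}
\begin{gathered}
\dot y_1=-\frac{rq_1}{\sqrt{\Phi(y)}},\qquad\dot y_2=-\frac{\kappa q_2}{\sqrt{\Phi(y)}},\qquad\dot r=-\frac{rq_1^2}{2\Phi(y)},\\
q(s)=\frac1s\int_0^s\nabla\Phi(y(u))\,du,\qquad y(0)=0,\quad r(0)=\kappa .
\end{gathered}
\end{equation}
We then show that SGEM follows this solution into a trap.

{\bf Step 1: smooth controls.} Consider
\begin{equation}\label{ctl}
E'(r)=\Psi(E,r;\alpha(r),\sigma(r)),\qquad E(\kappa)=\tfrac23(\kappa^3-1).
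\end{equation}
With the controls of Lemma \ref{lemE}, the right side is Lipschitz in $E\ge0$, uniformly on $[0,\kappa]$, and $\cE$ solves the same differential equation. As $E(\kappa)>\cE(\kappa)$, uniqueness gives $E>\cE$ on $[0,\kappa]$. Hence $E\ge E_*:=E(0)>0$. Define $\delta>0$ by $(1+E_*/2)^{2/3}=1+3\delta$, and put $r_*=\delta/(16\kappa)<\kappa$.

By Gronwall's inequality, the solution of \eqref{ctl} on $[r_*,\kappa]$ depends continuously on the controls in $L^1$, as long as $\alpha\ge1/2$. We can therefore replace them by $C^\infty$ controls for which $E\ge E_*/2$ on $[r_*,\kappa]$ and
\begin{gather*}
\tfrac12\le\alpha<1\ \text{ on }[r_*,\kappa],\qquad0<\sigma<1\ \text{ on }[r_*,\kappa),\\
\sigma(r_*)\le\tfrac13,\qquad\sigma(\kappa)=0,\qquad\alpha(\kappa)\sigma'(\kappa)E(\kappa)=-\kappa^2 .
\end{gather*}
The endpoint conditions require changes only on arbitrarily short intervals. Define the following functions of $r$:
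\[
F=\big(1+\tfrac32(1-\sigma)E\big)^{1/3},\qquad A_1=\alpha\sigma E,\qquad A_2=(1-\alpha)\sigma E .
\]
Then $1<F\le\kappa$, $F(\kappa)=\kappa$ and $F(r_*)^2\ge1+3\delta$.

{\bf Step 2: the trajectory.} Introduce a time $s(r)>0$ on $[r_*,\kappa)$ by $(\log s)'=-F^2/A_1$. The conditions at $\kappa$ make $F^2/A_1-1/(\kappa-r)$ smooth up to $r=\kappa$. Thus $s$ is $\kappa-r$ times a smooth positive function, and it is a decreasing diffeomorphism from $[r_*,\kappa]$ onto an interval $[0,s_0]$. From now on all quantities are functions of $s$, and a dot denotes $d/ds$. The functions
\[
q_1=\sqrt{2A_1/(rs)},\qquad q_2=\sqrt{2A_2/(\kappa s)}
\]
are smooth and positive on $[0,s_0]$, and $\dot r=-A_1/(sF^2)=-rq_1^2/(2F^2)$.

Define $y$ by $y(0)=0$, $\dot y_1=-rq_1/F$ and $\dot y_2=-\kappa q_2/F$. Both derivatives are negative. We may thus define smooth functions $\phi_j$ on $[y_j(s_0),0]$ by
\[
\phi_j'(y_j(s))=\frac{d}{ds}(sq_j),\qquad\phi_j(0)=\kappa^2/2,\qquad j=1,2 .
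\]
Differentiating $A_1=rsq_1^2/2$ and $A_2=\kappa sq_2^2/2$ gives
\[
rq_1\frac d{ds}(sq_1)=\dot A_1-\frac{\dot rA_1}r+\frac{A_1}s,\qquad\kappa q_2\frac d{ds}(sq_2)=\dot A_2+\frac{A_2}s .
\]
Also $(A_1+A_2)/s=-\dot rF^2/\alpha$. Using \eqref{ctl}, we obtain
\begin{align*}
F\frac d{ds}\big(\phi_1(y_1)+\phi_2(y_2)\big)&=\dot r\Big(\frac{F^2}\alpha+\frac{A_1}r\Big)-\dot A_1-\dot A_2\\
&=\frac d{ds}\big((1-\sigma)E\big)=F\frac d{ds}F^2 .
\end{align*}
Hence $\phi_1(y_1)+\phi_2(y_2)=F^2$ along the curve.

{\bf Step 3: the objective.} Let $\mu=q_1(s_0)>0$, and let $\zeta>0$ be small. Extend $\phi_1'$ and $\phi_2'$ continuously as constants to the right of $0$. To the left of $y_j(s_0)$, let them change linearly over a length $\zeta$ to the values $\mu$ and $0$, respectively, and then stay constant.

Choose $1<u_0<\min\{1+\delta,\min F^2\}$ and a smooth function $\chi\ge1$ that is constant for $u\le1$ and satisfies $\chi(u)=u$ for $u\ge u_0$. Put
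\[
\Phi(y)=\chi\big(\phi_1(y_1)+\phi_2(y_2)\big).
\]
The gradient of $\Phi$ is bounded and Lipschitz, and the curve of Step 2 solves \eqref{ode} on $[0,s_0]$.

Beyond $s_0$, \eqref{ode} is a regular differential equation for $(y,r,q)$, with $\dot q=(\nabla\Phi(y)-q)/s$. Its solution exists for all later times. The derivatives of $y,r,q$ and $\Phi(y)$ are bounded independently of $\zeta$, and $\dot y_1(s_0),\dot y_2(s_0)<0$. So, for small $\zeta$, at some time $s_1=s_0+O(\zeta)$ we have
\begin{equation}\label{trap}
\begin{gathered}
y_j<y_j(s_0)-\zeta\quad(j=1,2),\qquad q_1>\mu/2,\qquad q_2>0,\\
r<2r_*,\qquad1+2\delta<\phi_1(y_1)+\phi_2(y_2)<4\kappa^2 .
\end{gathered}
\end{equation}
Here and below, implied constants may depend on the objects already constructed. Fix such a $\zeta$. For $n=N+1$, define
\[
f(\theta)+c=\Phi(\Pi\theta),\qquad \Pi\theta=\Big(\theta^{(1)},\ N^{-1/2}\sum_{i=2}^n\theta^{(i)}\Big),
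\]
where $\theta^{(i)}$ is coordinate $i$ of $\theta$. Start from $\theta_1=0$. The energy ratio is at most $\kappa$.

{\bf Step 4: SGEM reaches the trap.} Let $y^t=\Pi\theta_t$ and $q^t=\sum_{m\le t}w_{t,m}\nabla\Phi(y^m)$. By symmetry, coordinates $2,\dots,n$ have the same energy, and \eqref{sgem} becomes
\begin{gather*}
y_j^{t+1}=y_j^t-\frac{\eta r_{t+1,j}q_j^t}{\sqrt{\Phi(y^t)}}\quad(j=1,2),\\
\frac{r_{t,1}}{r_{t+1,1}}=1+\frac{\eta(q_1^t)^2}{2\Phi(y^t)},\qquad\frac{r_{t,2}}{r_{t+1,2}}=1+\frac{\eta(q_2^t)^2}{2N\Phi(y^t)} .
\end{gather*}
Suppose that $\lambda=\eta+(1-\beta)/\eta+1/N$ is small, and let $\eta t\le s_1+1$. Then $r_{t+1,2}=\kappa+O(\lambda)$. Since $1-(1-\beta)t\le\beta^m\le1$ for $0\le m\le t$, we also have $w_{t,m}=(1+O(\lambda))/t$.

Let $e_t$ be the largest distance between $(y^m,r_{m,1})$ and $(y,r)(\eta(m-1))$ over $m\le t$. Both $\nabla\Phi(y(s))$ and $q(s)=\int_0^1\nabla\Phi(y(us))\,du$ are Lipschitz in $s$. Comparing $q^t$ with a Riemann sum therefore gives
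\[
q^t=q(\eta(t-1))+O(e_t+\lambda).
\]
Comparing one step of the iteration with \eqref{ode} now gives $e_{t+1}\le(1+O(\eta))e_t+O(\eta\lambda)$. As $e_1=0$, we get $e_t=O(\lambda)$.

The inequalities \eqref{trap} are strict. So there is $\nu>0$ such that $(y^t,q^t,r_{t,1})$ satisfies them at $t=\lfloor s_1/\eta\rfloor+1$ whenever $\lambda\le3\nu$. Fix $N\ge1/\nu$. Then $\lambda\le3\nu$ whenever $\eta\le\nu$ and $1-\beta\le\nu\eta$.

{\bf Step 5: SGEM stays in the trap.} Consider the region where $y_j<y_j(s_0)-\zeta$ for both $j$ and $1+\delta<\phi_1+\phi_2<4\kappa^2$. There $\nabla\Phi=(\mu,0)$. While the iterates remain in this region, averaging preserves $q_1^t>\mu/2$ and $q_2^t\ge0$, so neither $y_1^t$ nor $y_2^t$ increases. By \eqref{rho}, each step lowers $\phi_1+\phi_2$ by
\[
\mu d_{t,1}=\frac{2\mu F_t\rho_{t,1}}{q_1^t}\le8\kappa\rho_{t,1}.
\]
The total decrease is less than $16\kappa r_*=\delta$, so by induction the iterates never leave the region. The same bound shows that $y_1^t$ converges. Since $q_2^t$ decays geometrically, so do the steps of the other coordinates. Thus $\theta_t$ converges to a point where $\partial_1f=\mu>0$, and the run stalls.

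Finally, let $\kappa>2$. Start Step 1 from the controls $\alpha\equiv1$, $\sigma\equiv0$. Then \eqref{ctl} gives $(1+\frac32E(r))^{1/3}=(\kappa+r)/2$, so again $E(0)>0$. Keep $\alpha\equiv1$ when smoothing the controls, and omit $y_2$, $q_2$, $\phi_2$ and $N$, taking $\phi_1(0)=\kappa^2$. Steps 2--5 then produce a one-dimensional problem. \qed

\end{document}
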